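# Empirical Likelihood for Additive Models with Many Components

Claude

*Autonomous unpublished manuscript*

**Abstract**

The local empirical likelihood ratios of Otsu (2011) for one component of an additive model are asymptotically chi-square when the number of components is fixed. This paper asks how many components they can carry. For mean regression, the number $p$ of nuisance series terms may be any fraction of the sample size $n$ bounded away from one. We assume that the covariate of interest has a conditional density bounded above and below, together with regularity, undersmoothing and approximation conditions. The ratio is then asymptotically a chi-square variable times an explicit factor, which depends on the design but not on the heteroskedasticity. The Wilks phenomenon holds if and only if $(p/n)\min\{\kappa h,1\}\to0$, where $\kappa$ is the series length per component and $h$ is the bandwidth. In particular, it can hold when the first stage is inconsistent. The quantile regression ratio is much more fragile. In a Gaussian null model with an independent covariate of interest, a step function basis and bounded $\kappa$, it is chi-square if and only if $p=o(\sqrt{n/h})$. We correct the mean statistic in general and the quantile statistic in that model.

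## 1 Introduction

Additive models are meant for data with many covariates, but inference for them is usually justified with the number $d$ of covariates held fixed. Otsu (2011) estimates all components by a series method, subtracts the fitted nuisance components from the response, and applies the local empirical likelihood of Chen and Qin (2000) to what remains. For fixed $d$ the first stage is asymptotically negligible, and the mean and quantile regression statistics have the same $\chi^2_1$ limit. With $\kappa$ terms per component, however, the first stage estimates about $d\kappa$ coefficients. Twenty covariates with ten terms each use a fifth of a sample of one thousand. This paper asks when the chi-square limit survives such a first stage.

For mean regression we answer the question whenever the first stage uses a fraction of the sample bounded away from one. The statistic behaves like

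$$\Big\{1-r+\frac{r}{(1-\gamma)^2}\Big\}\chi^2_1 .$$

Here $\gamma$ is the average leverage of the nuisance regressors near the evaluation point, and $r$ is the share of the kernel weight function that the series basis can reproduce. The share $r$ tends to zero exactly when $\kappa h\to0$. The ordering of the two smoothing parameters is irrelevant for fixed $d$, but it now decides whether the confidence interval is valid. The formula allows heteroskedasticity and dependence between the covariate of interest and the others. It needs no sparsity, no bound on individual leverages, and no distributional assumption on the other covariates.

For quantile regression we show that no such result is possible. The first stage fits about $d\kappa$ observations exactly, and those in the kernel window can all enter the second stage with the same sign. In a Gaussian benchmark with bounded $\kappa$, this destroys the Wilks phenomenon precisely when $p$ reaches the order $\sqrt{n/h}$. The mean statistic remains valid in the same model with $p$ proportional to $n$.

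The two-stage estimators behind these statistics are due to Horowitz and Mammen (2004) and Horowitz and Lee (2005). For growing $d$, the oracle risk bounds of Wahl (2014) allow a total series dimension of order up to $n/\log^4n$. Jirak, Meister and Rohde (2026) obtain a white noise approximation for moderately growing $d$. Larger models have been handled under sparsity by Kozbur (2015), Lu, Kolar and Liu (2015), Gregory, Mammen and Wahl (2021), Guo, Yuan and Zhang (2019), and Bach et al. (2020). These approaches estimate the nuisance function consistently. So does the general theory of plug-in empirical likelihood in Hjort, McKeague and Van Keilegom (2009) and Bravo, Escanciano and Van Keilegom (2020). In our proportional regime the first stage is inconsistent.

The closest work concerns a finite-dimensional coefficient in the presence of many regressors. Cattaneo, Jansson and Newey (2018) show that the usual robust variance estimator is inconsistent, and they replace it when all leverages are below one half. Jochmans (2022) allows leverages bounded away from one. Matsushita and Otsu (2021) restore pivotality by modifying jackknife empirical likelihood. Sur, Chen and Candès (2019) obtain a rescaled chi-square limit for the logistic likelihood ratio. Our target is nonparametric, and its localization is what allows an unmodified statistic to be pivotal. We borrow the form of our approximation condition from Cattaneo, Jansson and Newey (2018). The device of conditioning on the other covariates comes from the model-X literature (Candès et al., 2018), although we do not assume that the conditional law of the covariate is known.

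Overfitting is known to bias the coverage of fitted regression quantiles (Bai et al., 2021), and Gibbs, Cherian and Candès (2025) use dual variables to correct that bias. Our quantile correction also uses dual variables, that is, the regression rank scores of Gutenbrunner and Jurečková (1992). To our knowledge, the scale factor above and the quantile threshold are both new.

Section 2 treats mean regression, Section 3 treats quantile regression, and Section 4 concludes. The Appendix lists the assumptions and gives the proofs.

## 2 Additive Mean Regression

Consider

$$Y=\mu+m_1(X^1)+\cdots+m_d(X^d)+U,\qquad E[U|X]=0, \tag{1}$$

where each covariate takes values in $[-1,1]$ and $\int_{-1}^1m_j=0$. The object of interest is $m_1(x)$ at a fixed $x\in(-1,1)$. The dimension $d$ and the distribution of the data may change with $n$. Let $Z_i=(X_i^2,\dots,X_i^d)$. Throughout, we condition on $Z_1,\dots,Z_n$ and treat them as constants. We write $f_i$ for the conditional density of $X_i^1$.

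Let $b=(b_1,\dots,b_\kappa)'$ be orthonormal functions on $[-1,1]$ that integrate to zero, and let $B$ be the matrix with rows $b(X_i^1)'$. Let $W$ contain the intercept and the basis functions of the other covariates. Its rank $p$ is at most $(d-1)\kappa+1$. Denote by $H$ the orthogonal projection onto the columns of $W$, and put $M=I-H$.

The first stage is the least squares fit $B\tilde\beta+W\tilde\zeta$ to the response vector $Y$. It yields $\tilde Y=Y-W\tilde\zeta$. For a kernel $K$, define

$$t_i=\frac{X_i^1-x}{h},\quad K_i=K(t_i),\quad S_l=\frac1{nh}\sum_iK_it_i^l,\quad \tilde K_i=K_i(S_2-t_iS_1).$$

For numbers $g_1,\dots,g_n$, let $\mathrm{EL}\{g_i\}=2\sup_\lambda\sum_i\log(1+\lambda g_i)$. The supremum is over those $\lambda$ for which all logarithms are defined. The statistic of Otsu (2011) is

$$\ell(a)=\mathrm{EL}\{\tilde K_i(\tilde Y_i-a)\}.$$

Two numbers govern its limit. Let $k(u)=h^{-1/2}K((u-x)/h)$, and let $\Pi$ be the projection in $L^2[-1,1]$ onto the span of $1,b_1,\dots,b_\kappa$. Define

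$$\gamma_n=\frac{\sum_iH_{ii}f_i(x)}{\sum_if_i(x)},\qquad r_n=\frac{\int(\Pi k)^2}{\int k^2},\qquad \Gamma_n=1-r_n+\frac{r_n}{(1-\gamma_n)^2}. \tag{2}$$

The number $r_n$ is known. Let $\hat\Gamma_n$ be $\Gamma_n$ with $\gamma_n$ replaced by $\hat\gamma_n=\sum_iK_iH_{ii}/\sum_iK_i$, and define

$$ELCI_\alpha=\{a:\ell(a)\le\hat\Gamma_n\,\chi^2_{1,1-\alpha}\}.$$

**Theorem 2.1.** *Suppose that Assumptions 1–4 in Appendix A.1 hold. These allow any $p$ with $\limsup p/n<1$.*

(i) *$\ell(m_1(x))/\Gamma_n\xrightarrow{d}\chi^2_1$.*

(ii) *$\ell(m_1(x))\xrightarrow{d}\chi^2_1$ if and only if $(p/n)\min\{\kappa h,1\}\to0$. If $\kappa h\to\infty$, then $r_n\to1$.*

(iii) *$\Pr\{m_1(x)\in ELCI_\alpha\}\to1-\alpha$. Under homoskedasticity, the squared length of $ELCI_\alpha$ divided by that of the oracle interval equals*

$$(1-r_n)(1-\gamma_n)+\frac{r_n}{1-\gamma_n}+o_p(1).$$

*The oracle interval uses the true $\mu,m_2,\dots,m_d$, the same kernel and bandwidth, and the cutoff $\chi^2_{1,1-\alpha}$.*

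**Remark 2.1** (Source of the factor). Near $x$, the variable $\tilde Y_i-m_1(x)$ is close to $(MU)_i$. When $p$ is proportional to $n$, this is not close to $U_i$, so the result cannot come from equivalence with the oracle statistic. We show instead that the estimating function is asymptotically $\sum_iv(X_i^1)(MU)_i$, where

$$v=(k-\Pi k)+\frac{\Pi k}{1-\gamma_n}.$$

Empirical likelihood implicitly studentizes this sum by $\sum_ik(X_i^1)^2(MU)_i^2$. Both $k$ and $v$ are concentrated near $x$, so their conditional means given $Z_i$ are negligible. The true and implicit variances then contain the same function of $M$ and the error variances. That function cancels and leaves $\int v^2/\int k^2=\Gamma_n$.

**Remark 2.2** (Choice of bandwidth). Otsu (2011) takes $\kappa\asymp n^\nu$ with $4/15<\nu<3/10$, allows any undersmoothing bandwidth, and suggests $h\asymp n^{-1/3}$ for reasons of coverage accuracy. That suggestion gives $\kappa h\to0$. Under our assumptions, the unmodified interval is then valid even if the first stage uses 90% of the degrees of freedom. The equally admissible choice $h\asymp n^{-1/4}$ gives $\kappa h\to\infty$. The unmodified 95% interval then has limiting coverage 88% at $\gamma_n=0.2$ and 67% at $\gamma_n=0.5$. The interval $ELCI_\alpha$ is valid in both cases and in between.

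**Remark 2.3** (Length). When $\kappa h\to0$ and $p/n$ stays away from zero, the interval in (iii) is valid and yet shorter than the oracle interval. This does not contradict any efficiency bound. In this case the first-stage estimate of $m_1$ is smoother than the second-stage one, and the estimator borrows from it. An oracle could achieve a similar gain by enlarging $h$.

**Remark 2.4** (Assumptions). The bounds on $f_i$ restrict how strongly $X^1$ depends on the other covariates. Nothing is required of the dependence among those covariates, and $W$ may be rank deficient. Take $\kappa$ as in Remark 2.2 and $d\kappa\le n$. The approximation conditions then hold for splines of sufficiently high order if the $m_j$ have five uniformly bounded derivatives. Indeed, in the notation of Assumption 3, $\sqrt n\,\epsilon_n=O(\sqrt n\,d\kappa^{-5})\to0$.

If the covariates are mutually independent, two derivatives suffice. In that case $\eta_n=0$ and $\epsilon_n^2=O_p(d\kappa^{-4})$. Conditions on the $Z_i$ need only hold in probability, by the usual subsequence argument.

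## 3 Additive Quantile Regression

Fix $\tau\in(0,1)$ and let $\rho_\tau(y)=y(\tau-I\{y\le0\})$. The first stage is now the $\tau$-th quantile regression of $Y$ on $[B,W]$, with fitted vector $\hat Y=B\tilde\beta+W\tilde\zeta$. If there are several minimizers, we select the one that minimizes $\vartheta'\hat Y$, where $\vartheta$ is an independent standard normal vector. This selects a vertex, as simplex algorithms do. Put $\hat U=Y-\hat Y$ and $\tilde Y=Y-W\tilde\zeta$. The statistic of Otsu (2011) is

$$\ell_\tau(a)=\mathrm{EL}\{K_i\xi_i(a)\},\qquad \xi_i(a)=\tau-I\{\tilde Y_i\le a\}.$$

Linear programming duality (Koenker, 2005) provides a vector $\psi\in[\tau-1,\tau]^n$ with $[B,W]'\psi=0$, and with $\psi_i=\tau-I\{\hat U_i<0\}$ whenever $\hat U_i\ne0$. We use it to replace the signs of the exactly fitted observations:

$$\ell^\circ_\tau(a)=\mathrm{EL}\{K_i\xi_i^\circ(a)\},\qquad \xi_i^\circ(a)=\begin{cases}\psi_i&\text{if }\hat U_i=0,\\ \xi_i(a)&\text{otherwise.}\end{cases}$$

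We study these statistics in a benchmark that removes other sources of failure (Assumption 5). In model (1), $m_1=0$, the covariate $X^1$ is uniform and independent of the others, and $U$ is an independent standard normal error. The basis consists of step functions, the kernel window lies within one step, and $\kappa h\to0$. The other covariates remain arbitrary. Every conditional quantile is additive with first component zero. By Theorem 2.1, the mean statistic satisfies $\ell(0)\xrightarrow{d}\chi^2_1$ whenever $\limsup p/n<1$.

**Theorem 3.1.** *Suppose that Assumptions 1–5 in Appendix A.1 hold.*

(i) *If $p^2h/n\to0$, then $\ell_\tau(0)\xrightarrow{d}\chi^2_1$.*

(ii) *Suppose that $\liminf p^2h/n>0$, and that either $\kappa$ is bounded or $\liminf p/n>0$. Then, for every $\alpha\in(0,1)$,*

$$\liminf_{n\to\infty}\Pr\{\ell_\tau(0)>\chi^2_{1,1-\alpha}\}>\alpha .$$

*If in addition $p^2h/n\to\infty$, then $\ell_\tau(0)$ is not bounded in probability.*

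(iii) *If $p/n\to0$, then $\ell_\tau^\circ(0)\xrightarrow{d}\chi^2_1$.*

**Remark 3.1** (Exactly fitted observations). An exactly fitted observation has $\tilde Y_i=b(X_i^1)'\tilde\beta$. In the benchmark, all such observations in the window share the sign of the first-stage error at $x$, however small that error is. There are about $ph$ of them, while the sampling noise of the estimating function is of order $\sqrt{nh}$. This gives the threshold $p\asymp\sqrt{n/h}$. Changing the convention for $I\{0\le0\}$ does not help, because the first-stage error is not zero. No rescaling by a bounded factor can repair an unbounded statistic.

**Remark 3.2** (Scope). For bounded $\kappa$, parts (i) and (ii) give a necessary and sufficient condition. For unbounded $\kappa$, we have not proved failure in the range $\sqrt{n/h}\lesssim p\ll n$. That would require showing that the exactly fitted observations spread evenly over the steps. All three parts concern the benchmark only.

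## 4 Conclusion

The mean and quantile regression statistics have the same limit for fixed $d$, but they tolerate very different numbers of components. Under our assumptions, the mean statistic remains chi-square with a proportionally large first stage when $\kappa h\to0$. Otherwise, a scalar computed from the design corrects it. The quantile statistic can fail with $p=o(n)$ in a Gaussian null model, where dual variables repair it. The non-identity link model and quantile regression with dependent designs remain open.

## A Mathematical Appendix

Positive constants $c,C$ do not depend on $n$ and may change from line to line. We write $\|\cdot\|_q$ for Lebesgue $L^q$ norms, $|\cdot|$ for the Euclidean norm, $\|y\|_n=|y|/\sqrt n$, and $\|\cdot\|$ for the operator norm. A function of $X^1$ is identified with the vector of its sample values. The vector $m_{-1}$ has entries $\mu+\sum_{j\ge2}m_j(X_i^j)$. The abbreviation w.p.a.1 means with probability approaching one.

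### A.1 Assumptions

1. (Data)

   (i) Given $Z_1,\dots,Z_n$, the pairs $(X_i^1,U_i)$ are independent, and $c\le f_i\le C$ on $[-1,1]$.

   (ii) $E[U_i|X_i^1]=0$ and $E[U_i^4|X_i^1]\le C$. Also $\sigma_i^2(u)=E[U_i^2|X_i^1=u]\ge c$.

   (iii) The functions $f_i$ and $\sigma_i^2$ are continuous at $x$, uniformly in $i$ and $n$.

   (iv) $\limsup p/n<1$.

2. (Basis)

   (i) $\kappa\ge1$, $\kappa^2/n\to0$, and $\sup_u|b(u)|^2\le C\kappa$.

   (ii) $\|g-\Pi g\|_2\le C\|g'\|_2/\kappa$ for absolutely continuous $g$.

   (iii) $\int_{|u-x|>\varepsilon}(\Pi k)^2du\to0$ for every $\varepsilon>0$.

3. (Approximation)

   (i) $|m_1'|+|m_1''|\le C$, and $m_1=b'\beta_0+e_1$ for some $\beta_0$ with $\|e_1\|_\infty=o(n^{-1/2})$.

   (ii) Let $\epsilon_n=\|Mm_{-1}\|_n$ and $\eta_n^2=\int\|M(f_1(u),\dots,f_n(u))'\|_n^2\,du$. Then $\kappa\epsilon_n^2\to0$ and $\sqrt n\,\epsilon_n\eta_n\to0$.

4. (Kernel and bandwidth)

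   $K$ is a bounded symmetric density supported on $[-1,1]$. Also $nh\to\infty$ and $nh^5\to0$.

5. (Benchmark for quantile regression)

   (i) $m_1=0$. Given the $Z_i$, each $X_i^1$ is uniform, and $U_i\sim N(0,1)$ is independent of $X_i^1$.

   (ii) The functions $1,b_1,\dots,b_\kappa$ span the step functions on $J=\kappa+1$ equal cells. The window $[x-h,x+h]$ lies in one cell.

   (iii) $\kappa h\to0$ and $\kappa^2\log n/n\to0$.

The basis conditions in Assumption 2 hold for piecewise polynomials and for splines with equally spaced knots when $\kappa\to\infty$. For splines, (iii) follows from the exponential decay of the inverse Gram matrix (Demko, 1977). Part (iii) is automatic when $\kappa h\to0$, because $\|\Pi k\|_2^2\le C\kappa\|k\|_1^2=C\kappa h$.

### A.2 Proof of Theorem 2.1

For a function $a$, put $\bar a_i=\int af_i$ and $\mathring a_i=a(X_i^1)-\bar a_i$. Define $\bar B$ and $\mathring B$ column by column. For an $n\times n$ matrix $N$, put $f_N=n^{-1}\sum_iN_{ii}f_i$. Let

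$$R=\int K^2,\qquad\theta_n=\frac{\gamma_n}{1-\gamma_n},\qquad\pi=\int bk,\qquad v=k+\theta_n\Pi k,$$

$$\Omega_n=\frac1n\sum_if_i(x)\Big\{M_{ii}^2\sigma_i^2(x)+\sum_{j\ne i}M_{ij}^2\int\sigma_j^2f_j\Big\}.$$

We have $\sum_iM_{ii}=\sum_{i,j}M_{ij}^2=n-p$. Hence

$$\gamma_n\asymp p/n,\qquad 1-\gamma_n=f_M(x)/f_I(x)\ge c,\qquad c\le\Omega_n\le C.$$

Moreover $\|v\|_2^2=R\Gamma_n$ and $\|v\|_\infty^2\le C(h^{-1}+\kappa)=o(n)$. By Assumption 2(iii), $v^2$ concentrates at $x$. Therefore $\|v\|_1\to0$ and $\max_i|\bar v_i|\to0$.

Means and variances show that $s_n=S_1/S_2=o_p(1)$. Since EL is scale invariant, $\ell(m_1(x))=\mathrm{EL}\{g_i\}$ with

$$g_i=k(X_i^1)(1-s_nt_i)(\tilde Y_i-m_1(x)).$$

Lemma A.2 (ii)–(iv) gives $\sum_ig_i/(\Gamma_n\sum_ig_i^2)^{1/2}\xrightarrow{d}N(0,1)$. Lemma A.1 then proves part (i).

For part (ii), $\Gamma_n$ is bounded and $\Gamma_n-1\asymp r_np/n$. We already know that $r_n\le C\kappa h$. Conversely, suppose that $\kappa h\ge c$ along a subsequence. Let $g$ be the tent function at $x$ with height one and half-width $Ah$, where $A\ge2$. Then

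$$\int kg\ge\sqrt h/2,\qquad\|g\|_2\le\sqrt{Ah},\qquad\|g-\Pi g\|_2\le C\sqrt{h/A}.$$

For a large fixed $A$, this gives $\int(\Pi k)g=\int k\,\Pi g\ge\sqrt h/4$. Thus $r_n$ is bounded away from zero along the subsequence, which proves the equivalence. If $\kappa h\to\infty$, approximate $K$ in $L^2$ by a smooth compactly supported function and apply Assumption 2(ii). This gives $r_n\to1$.

For part (iii), Chebyshev's inequality gives $(nh)^{-1}\sum_iK_iN_{ii}=f_N(x)+o_p(1)$ for $N=H$ and $N=I$. Hence $\hat\Gamma_n-\Gamma_n\xrightarrow{p}0$, and the coverage statement follows.

The weights $\tilde K_i$ are nonnegative w.p.a.1. The confidence set is then an interval, being the image of a convex set of probability vectors under a continuous weighted mean. Let $\hat a=\sum_i\tilde K_i\tilde Y_i/\sum_i\tilde K_i$, so that $\hat a-m_1(x)=O_p((nh)^{-1/2})$. A shift of $a$ of this order does not affect Lemma A.2 (iv). For each fixed $t$, Lemma A.1 therefore gives

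$$\ell\big(\hat a+t/\sqrt{nh}\big)=\frac{t^2f_I(x)^2}{R\Omega_n}+o_p(1).$$

The squared length is thus $4\chi^2_{1,1-\alpha}\Gamma_nR\Omega_n/\{nhf_I(x)^2\}$, up to a factor $1+o_p(1)$. Under homoskedasticity, $\Omega_n=\sigma^2(1-\gamma_n)f_I(x)$. The oracle calculation is the same with $M=I$ and $\Gamma_n=1$. The ratio is $(1-\gamma_n)\Gamma_n+o_p(1)$, as claimed. ∎

The first lemma is a form of the standard expansion in Owen (2001).

**Lemma A.1.** *Let $T=\sum_ig_i/|g|$. If $\max_i|g_i|/|g|\xrightarrow{p}0$, then for every $q>0$,*

$$\min\{\mathrm{EL}\{g_i\},q\}-\min\{T^2,q\}\xrightarrow{p}0.$$

**Proof.** Put $\lambda=t/|g|$. The criterion is concave in $t$. It equals $2tT-t^2+o_p(1)$ uniformly over $|t|\le\sqrt q+1$. If $|T|\le\sqrt q$, concavity confines the maximizer to $[T-1,T+1]$ w.p.a.1, and the maximum is $T^2+o_p(1)$. Otherwise, $t=\sqrt q\,\mathrm{sign}(T)$ gives a value of at least $q-o_p(1)$. ∎

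**Lemma A.2.** *Under Assumptions 1–4, the following hold.*

(i) *$\|B'B/n\|$ and $\|n(B'MB)^{-1}\|$ are $O_p(1)$, and $|(B'MB)^{-1}B'Hk-\theta_n\pi|\xrightarrow{p}0$.*

(ii) *$n^{-1/2}\sum_ig_i=n^{-1/2}\mathring v'MU+o_p(1)$.*

(iii) *$\mathring v'MU/(nR\Gamma_n\Omega_n)^{1/2}\xrightarrow{d}N(0,1)$.*

(iv) *$n^{-1}\sum_ig_i^2=R\Omega_n+o_p(1)$ and $\max_i|g_i|=o_p(\sqrt n)$.*

**Proof of (i).** Let $N\in\{I,M\}$, and let $N^\circ$ be $N$ with its diagonal set to zero. For nonrandom functions $a$ and $g$,

$$E[a'Ng/n]=\int agf_N+\bar a'N^\circ\bar g/n,\qquad \mathrm{Var}(a'Ng/n)\le\frac Cn\Big\{\int a^2g^2+\|a\|_2^2\|g\|_2^2\Big\}. \tag{3}$$

To obtain the variance bound, write

$$a'Ng=\sum_iN_{ii}a_ig_i+\mathring a'N^\circ\mathring g+\mathring a'N^\circ\bar g+\bar a'N^\circ\mathring g+\bar a'N^\circ\bar g,$$

and use independence, $\sum_{i,j}N_{ij}^2\le n$ and $\|N^\circ\|\le1$.

Summing (3) over the basis functions shows that $B'NB/n$ is within $O_p(\kappa/\sqrt n)$ of its mean in Frobenius norm. Likewise, $B'Na/n$ is within $O_p(\|a\|_2\sqrt{\kappa/n})$ of its mean.

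Let $g=b'\beta$. Since $\int g=0$, we have $\mathrm{Var}\,g(X_i^1)\ge c\min_y\int(g-y)^2=c|\beta|^2$. Hence

$$E[g'Mg]\ge\sum_iM_{ii}\mathrm{Var}\,g(X_i^1)\ge c(n-p)|\beta|^2,\qquad E[g'g]\le Cn|\beta|^2.$$

The first two claims follow.

Because $M$ annihilates constants, $M\Pi k=MB\pi$. Therefore

$$(B'MB)^{-1}B'Hk-\theta_n\pi=(B'MB)^{-1}B'(k-Mv).$$

By (3),

$$B'(k-Mv)/n=\int b\,(kf_I-vf_M)-\bar B'M^\circ\bar v/n+o_p(1).$$

The second term tends to zero, since $\|\bar B\|\le C\sqrt n$ and $\|\bar v\|_n\to0$. In the first term, $f_I$ and $f_M$ may be replaced by their values at $x$. This follows from Bessel's inequality, Assumption 1(iii), and the concentration of $k^2$ and $v^2$ at $x$. What remains is $\pi\{f_I(x)-(1+\theta_n)f_M(x)\}=0$.

**Proof of (ii).** Put $e=Mm_{-1}$. The normal equations give

$$\tilde Y-m_1=MU+e+HB(\tilde\beta-\beta_0)-He_1,\qquad\tilde\beta-\beta_0=(B'MB)^{-1}B'(MU+e+Me_1). \tag{4}$$

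Since $e=Me$, the Cauchy–Schwarz inequality gives $\|n^{-1}\sum_ie_if_i\|_2\le\epsilon_n\eta_n$. Bessel's inequality then gives $|\bar B'e|\le n\epsilon_n\eta_n$. Also $E|\mathring B'e|^2\le Cn\kappa\epsilon_n^2$. Hence $|B'e|=o_p(\sqrt n)$.

In the same way, $a'e=o_p(\sqrt n)$ for any nonrandom $a$ with $\|a\|_2\le C$. We also have $|e_1|\to0$ and $E|B'MU|^2\le Cn\kappa$. It follows that

$$|\tilde\beta-\beta_0|=O_p(\sqrt{\kappa/n}). \tag{5}$$

For such a function $a$, let $\hat\pi_a=(B'MB)^{-1}B'Ha$. Then $|\hat\pi_a|=O_p(1)$ by (i). Substitution in (4) gives

$$a'(\tilde Y-m_1)=(a+B\hat\pi_a)'MU+o_p(\sqrt n). \tag{6}$$

The weights on the right depend only on the covariates, so the right side is $O_p(\sqrt n)$.

Taking $a(u)=k(u)(u-x)/h$ in (6) shows that the term multiplied by $s_n$ is negligible. For $a=k$, part (i) gives $\|M(k+B\hat\pi_k)-M\mathring v\|_n\xrightarrow{p}0$. A conditional variance bound then lets us replace the right side of (6) by $\mathring v'MU+o_p(\sqrt n)$.

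Finally, $\sum_i\tilde K_it_i=0$. By Taylor's theorem, the contribution of $m_1(X_i^1)-m_1(x)$ to $n^{-1/2}\sum_ig_i$ is therefore $O_p(\sqrt{nh^5})$.

**Proof of (iii).** Let $w=M\mathring v$ and $\Sigma=\mathrm{diag}\{\sigma_i^2(X_i^1)\}$. The $\mathring v_i$ are independent and centered, and $\sum_iM_{ij}^2\le1$. Hence

$$Ew_j^4\le C(1+\|v\|_\infty^2)=o(n).$$

Thus $n^{-2}\sum_jw_j^4\xrightarrow{p}0$. By Lyapunov's theorem conditional on the covariates, it suffices to show that $F=w'\Sigma w$ satisfies $F/n=\|v\|_2^2\Omega_n+o_p(1)$.

Cross terms have mean zero, so

$$EF=\sum_i\int\{v(u)-\bar v_i\}^2f_i(u)\Big\{M_{ii}^2\sigma_i^2(u)+\sum_{j\ne i}M_{ij}^2\int\sigma_j^2f_j\Big\}du=n\{\|v\|_2^2\Omega_n+o(1)\}.$$

Now replace $X_i^1$ by an independent copy, and mark the new quantities by a star. With $\Delta=v_i^*-v_i$,

$$F^*-F=(\Sigma_{ii}^*-\Sigma_{ii})w_i^{*2}+2\Delta(M\Sigma w)_i+\Delta^2(M\Sigma M)_{ii}.$$

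We have $|\Delta|\le2\|v\|_\infty$, $E\Delta^4\le C\|v\|_\infty^2$, and $E|M\Sigma w|^2\le Cn$. The Efron–Stein inequality bounds $\mathrm{Var}\,F$ by half the sum over $i$ of $E(F^*-F)^2$ (Boucheron, Lugosi and Massart, 2013). Therefore $\mathrm{Var}\,F\le Cn(1+\|v\|_\infty^2)=o(n^2)$.

**Proof of (iv).** Write $k_i=k(X_i^1)$ and $D=n^{-1}\sum_ik_i^2(MU)_i^2$. Given the covariates, $D$ is a quadratic form in independent errors. Its conditional variance is at most $Cn^{-2}\sum_ik_i^4=O_p((nh)^{-1})$. Its conditional mean is

$$D_0=n^{-1}\sum_{i,j}k_i^2M_{ij}^2\Sigma_{jj}.$$

As in (iii), $ED_0=R\Omega_n+o(1)$. Resampling $X_i^1$ changes $nD_0$ by at most $C(k_i^2+k_i^{*2}+\sum_{j\ne i}M_{ij}^2k_j^2)$. This bound has second moment $O(1/h)$. The Efron–Stein inequality gives $\mathrm{Var}\,D_0=O((nh)^{-1})$, and so $D=R\Omega_n+o_p(1)$.

Also $E\sum_ik_i^4(MU)_i^4\le Cn/h$. This implies $\max_i|k_i(MU)_i|=o_p(\sqrt n)$.

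It remains to show that $n^{-1}\sum_i\{g_i-k_i(MU)_i\}^2\xrightarrow{p}0$. The factor $1-s_nt_i$ tends to one uniformly on the window, where also $|m_1(X_i^1)-m_1(x)|\le Ch$. For the terms in (4), we have

$$E\,n^{-1}\sum_ik_i^2e_i^2\le C\epsilon_n^2,\qquad\max_i|(He_1)_i|\le|e_1|\to0.$$

Finally, the $i$-th row of $HB$ is

$$(HB)_i=(H\bar B)_i+H_{ii}\mathring B_i+\sum_{j\ne i}H_{ij}\mathring B_j.$$

The first term is nonrandom, with $\sum_i|(H\bar B)_i|^2\le Cn$. The second has squared norm at most $C\kappa$. The third is independent of $k_i$ and has second moment at most $C\kappa$. Hence $n^{-1}\sum_ik_i^2|(HB)_i|^2=O_p(\kappa)$. By (5), the contribution of $HB(\tilde\beta-\beta_0)$ is $O_p(\kappa^2/n)=o_p(1)$. ∎

### A.3 Proof of Theorem 3.1

Let $\nu(i)\in\{1,\dots,J\}$ be the cell containing $X_i^1$. Let $\mathcal C$ index the observations in the cell containing $x$, and let $n_1$ be their number. Then $n_1J/n\xrightarrow{p}1$.

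By Lemma A.2 (i), $B'MB$ is nonsingular w.p.a.1. On this event $\delta=b(x)'\tilde\beta$ is well defined, and $\tilde Y_i=\hat U_i+\delta$ for $i\in\mathcal C$. Put

$$N_0=\#\{i\in\mathcal C:\hat U_i=0\},\qquad N_1=\#\{i\in\mathcal C:0<|\hat U_i|\le|\delta|\}.$$

The selected fit is a vertex and the errors are continuous. So, almost surely, the number of zero residuals equals the rank of $[B,W]$, and $\psi$ is unique. The cells are exchangeable, which gives

$$p/J\le EN_0\le(p+\kappa)/J. \tag{7}$$

The first stage is measurable with respect to $\mathcal G=\sigma(\nu,Y,\vartheta)$. Given $\mathcal G$, the $K_i$ with $i\in\mathcal C$ are i.i.d. Their mean is $Jh/2$ and their second moment is $JhR/2$.

Let $y_i$ stand for either $\xi_i(0)$ or $\xi_i^\circ(0)$. We have $\sum_{\mathcal C}y_i^2\ge cn/J$ w.p.a.1. This always holds for $\xi_i(0)$. For $\xi_i^\circ(0)$ it holds when $p/n\to0$, by (7).

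Since $Jh\to0$ and $nh\to\infty$, the conditional Berry–Esseen and Chebyshev inequalities give

$$\frac{\sum_iK_iy_i}{(\sum_iK_i^2y_i^2)^{1/2}}=(G_n+\mu_n)\{1+o_p(1)\},\qquad\mu_n=\Big(\frac{Jh}{2R}\Big)^{1/2}\frac{\sum_{\mathcal C}y_i}{(\sum_{\mathcal C}y_i^2)^{1/2}}. \tag{8}$$

Here the conditional law of $G_n$ given $\mathcal G$ converges to $N(0,1)$ in probability. Lemma A.1 applies, so everything depends on $\mu_n$.

For parts (i) and (iii), note that $\sum_{\mathcal C}\psi_i=0$. Hence

$$\Big|\sum_{\mathcal C}\xi_i^\circ(0)\Big|\le N_1,\qquad\Big|\sum_{\mathcal C}\xi_i(0)\Big|\le N_0+N_1.$$

Also $|\mu_n|\le CJ\sqrt{h/n}\,|\sum_{\mathcal C}y_i|$ w.p.a.1. By Lemma A.3 (iii), $N_1$ contributes $O_p(\sqrt{Jh})=o_p(1)$ to this bound. By (7), $N_0$ contributes $O_p((p+\kappa)\sqrt{h/n})$. Parts (i) and (iii) follow.

For part (ii), we first claim that

$$\Pr\{N_0\ge p/(2J)\}\ge c. \tag{9}$$

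If $J$ is bounded, some cell contains at least $p/J$ zero residuals, and exchangeability gives (9). If $p\ge cn$, then $EN_0^2\le En_1^2\le C(p/J)^2$. In that case (9) follows from (7) and the Paley–Zygmund inequality.

Define

$$A_+=\sum_{i\in\mathcal C:\,\hat U_i=0}(\tau-\psi_i),\qquad A_-=N_0-A_+.$$

If $\delta>0$, then $\xi_i(0)\ge\psi_i$ throughout $\mathcal C$, and so $\sum_{\mathcal C}\xi_i(0)\ge A_+$. Similarly, $\delta<0$ implies $\sum_{\mathcal C}\xi_i(0)\le-A_-$. At least one of $A_+$ and $A_-$ is at least $N_0/2$. We must show that $\delta$ has the corresponding sign with nonvanishing probability.

Put $s=\sqrt{J/n}$. By (9) and Lemma A.3 (ii), there is a constant $A$ such that one of the two events

$$\mathcal E_\pm=\{A_\pm\ge p/(4J),\ |\delta|\le As,\ n_1\le2n/J\}$$

has probability at least $c$. Add $t=\pm4As$, with the corresponding sign, to every response in $\mathcal C$. The residuals and dual variables do not change, while $\delta$ changes by $t(1-1/J)$. On $\mathcal E_\pm$, the shifted data therefore belong to

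$$\mathcal F=\Big\{\Big|\sum_{\mathcal C}\xi_i(0)\Big|\ge p/(4J),\ n_1\le2n/J\Big\}.$$

Given the cell labels, the likelihood ratio of the shifted Gaussian law has second moment $\exp(n_1t^2)$. This is at most $\exp(32A^2)$ when $n_1\le2n/J$. The Cauchy–Schwarz inequality gives

$$\Pr(\mathcal F)\ge\Pr(\mathcal E_\pm)^2\exp(-32A^2)\ge c.$$

On $\mathcal F$ we have $|\mu_n|\ge cp\sqrt{h/n}$. For a standard normal $G$, the probability $\Pr\{(G+\mu)^2>q\}$ increases strictly to one as $|\mu|$ grows. Both claims of part (ii) now follow from (8) and Lemma A.1. ∎

**Lemma A.3.** *Let $L(y)=\min_\zeta\sum_i\rho_\tau(y_i-(W\zeta)_i)$. Under Assumptions 1–5:*

(i) *$L(Y)\ge cn$ w.p.a.1;*

(ii) *$\delta=O_p(\sqrt{J/n})$;*

(iii) *$N_1=O_p(\sqrt{n/J})$.*

**Proof of (i).** Some minimizer interpolates $p$ observations whose rows of $W$ are linearly independent. There are at most $2^n$ such sets. Fix one and condition on its responses. The other $n-p$ residuals are then independent, with densities bounded by one.

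The probability that their absolute values sum to at most $\varepsilon n$ is bounded by

$$\frac{(2\varepsilon n)^{n-p}}{(n-p)!}\le(C\varepsilon)^{n-p}.$$

Since $n-p\ge cn$, the union bound tends to zero for small $\varepsilon$. Finally, $\rho_\tau(y)\ge\min\{\tau,1-\tau\}|y|$.

**Proof of (ii).** Let $\Psi(y)$ be a measurable choice of subgradient of $L$. By duality,

$$\Psi(y)\in[\tau-1,\tau]^n,\qquad W'\Psi(y)=0,\qquad\Psi(y)'y=L(y).$$

For $z\in\mathbb R^J$ with $\sum_jz_j=0$, define

$$y_i^z=Y_i-z_{\nu(i)},\qquad T_j(z)=\sum_{i:\,\nu(i)=j}\Psi_i(y^z).$$

The vector $\tilde z$ of cell values of $b'\tilde\beta$ minimizes $L(y^z)$. The subgradient inequality therefore gives

$$T(z)'(\tilde z-z)\ge0\quad\text{for all such }z. \tag{10}$$

Fix $z$ with $|z|=\varrho=A'J/\sqrt n$, where the constant $A'$ is chosen below. We condition on $y^z$, which fixes $\Psi=\Psi(y^z)$ and leaves the cell labels random. Put $u=y^z-m_{-1}$. The labels are conditionally independent, with probabilities

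$$P_{ij}\propto\exp(-u_iz_j-z_j^2/2).$$

Let $\mathcal A_z$ be the event on which $\max_i|u_i|\le3\sqrt{\log n}$, $|u|^2\le3n$, and $L(y^z)\ge cn$. It depends only on $y^z$. We have $|u_i-U_i|\le\varrho$ and $|L(y^z)-L(Y)|\le n\varrho$. By (i), all the events $\mathcal A_z$ therefore contain a common event whose probability tends to one.

Since $\varrho\sqrt{\log n}\to0$ and $\sum_jz_j=0$, on $\mathcal A_z$ we have $P_{ij}\le2/J$ and

$$JP_{ij}=1-u_iz_j+O\{(1+u_i^2)(z_j^2+\varrho^2/J)\}.$$

Using $\sum_i\Psi_i=0$, we obtain

$$E[T(z)|y^z]=-\frac nJ\{\varpi_zz+O(\varrho^2)\},\qquad\varpi_z=\frac{\Psi'u}n\ge\frac{L(y^z)}n-\epsilon_n\ge c,$$

where the remainder is bounded in Euclidean norm.

For a unit vector $a$, the variable $a'\{T(z)-E[T(z)|y^z]\}$ is a sum of conditionally independent terms bounded by 2. Its conditional variance is at most $2n/J$. Since $J\le\sqrt n$, Bernstein's inequality bounds the probability that it exceeds $A\sqrt n$ in absolute value by $2\exp(-cAJ)$, for $A\ge1$.

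Take a union bound over a $1/2$-net of unit vectors $a$ and a $\varrho/2$-net of the sphere of vectors $z$. Each net has at most $5^J$ points. Choose $A$ large, and then $A'$ large. With probability arbitrarily close to one for large $n$, every $z$ in the net then satisfies

$$T(z)=-\frac nJ\varpi_z(z+\Delta_z),\qquad|\Delta_z|\le\varrho/4.$$

If $\tilde z\neq0$, choose $z$ in the net within $\varrho/2$ of $\varrho\tilde z/|\tilde z|$. Then (10) gives

$$\varrho|\tilde z|/4\le(z+\Delta_z)'\tilde z\le(z+\Delta_z)'z\le5\varrho^2/4.$$

Hence $|\tilde z|\le5\varrho$. Exchangeability of the cells gives $E[\delta^2I\{|\tilde z|\le5\varrho\}]\le25\varrho^2/J$, which proves the claim.

**Proof of (iii).** Fix everything except $Y_i$. Suppose that the selected fit has $\hat Y_i<Y_i$. Moving $Y_i$ to any other value above $\hat Y_i$ changes the objective by a constant in a neighborhood of that fit. By convexity, the same fit is selected.

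Thus $\hat Y_i$ is constant over all values of $Y_i$ that give a positive residual. The same holds for negative residuals. The conditional probability of $0<|\hat U_i|\le t$ is therefore at most $2t/\sqrt{2\pi}\le t$. Hence

$$E\,\#\{i\in\mathcal C:0<|\hat U_i|\le t\}\le tn/J.$$

Take $t=A\sqrt{J/n}$, and apply (ii) and Markov's inequality. ∎
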